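\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[Limits of the comparison principle on a quadrant]{Sharp Limits of the Comparison Principle for Isaacs Equations with Drift and Jumps on a Quadrant}
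\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider stationary Isaacs equations with drift and jumps on a quadrant. The boundary conditions are oblique, with constant directions $(1,a_1)$ and $(a_2,1)$ forming a completely-$\mathcal S$ matrix, and no value is prescribed at the corner. For every $a_1a_2<-1$, we construct an equation with state-independent drifts and jumps that has two Lipschitz solutions. For $a_1a_2=-1$, where the Skorokhod problem is uniquely solvable, we construct one with two H\"older solutions, whose L\'evy measures are Lipschitz in the $L^p$ transport distance for any given $p\in(1,2]$. Both examples are sharp. Comparison holds for all equations with bounded, suitably regular coefficients and $L^p$-Lipschitz L\'evy measures exactly when $-1<a_1a_2\le1$, or $a_1a_2=-1$ and $p=1$.
\end{abstract}

\maketitle

\section{Introduction}

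In this paper, we study the uniqueness of viscosity solutions to the oblique derivative problem
\begin{equation}\label{eq:bvp}
\begin{cases}
f(x)-Hf(x)=0, & x\in E\coloneqq[0,\infty)^2,\\
\ip{\gamma_i}{\nabla f(x)}=0, & x\in\partial_iE\coloneqq E\cap\{x_i=0\},\quad i\in\{1,2\}.
\end{cases}
\end{equation}
Here $\gamma_1=(1,a_1)$ and $\gamma_2=(a_2,1)$ are constant, and $H$ is an Isaacs operator made of drifts and of jumps that stay in $E$. We ask for which directions the comparison principle holds for all such operators.

For degenerate local equations, the classical result is due to Dupuis and Ishii \cite{DI90,DI91}. Their condition on the directions is satisfied when $|a_1a_2|<1$. See \cite{BISW17,IK21} for nonlinear boundary conditions and \cite{BGJ14} for oblique conditions in non-local equations.

The same number governs the Skorokhod problem. For a completely-$\mathcal S$ matrix, the reflected path is unique for every continuous input exactly when $|a_1a_2|\le1$. The cases $a_1a_2\le-1$ are due to Mandelbaum \cite{Ma87}, and the classification was completed by Bass and Burdzy \cite{BB24a}. This does not settle the question for \eqref{eq:bvp}, because the bad inputs depend on time. Indeed, reflected Brownian motion is unique in law for every completely-$\mathcal S$ matrix \cite{TW93}, even where pathwise uniqueness fails \cite{BB24b}.

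Our question comes from the work of Della Corte, Fuchs, Kraaij, and Nendel \cite{DFKN25}. They carry their coupling method for Bellman and Isaacs operators \cite{DFKN24} over to Bellman operators on domains with boundary, and they allow L\'evy measures that are Lipschitz in the $L^2$ transport distance, a condition introduced in \cite{GMS19}. In their application to the quadrant, they pass from the interior to the faces and from the faces to the corner, where the value of the solution is prescribed. No relation between the two directions enters. The local theory needs no value at the corner, so one may ask how far this datum can be removed when jumps are present.

For Isaacs operators and linearly independent directions, the answer under the $L^2$ coupling condition is precisely $|a_1a_2|<1$, see Theorem \ref{th:range}. The main contribution is the necessity, which rests on the two examples of Theorem \ref{th:main}.
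\begin{itemize}
\item If $a_1a_2<-1$, there can be two Lipschitz solutions, although neither the drifts nor the jumps depend on the state.
\item If $a_1a_2=-1$, comparison holds for state-independent jumps, and more generally under an $L^1$ coupling condition. Under an $L^p$ coupling condition with any $p\in(1,2]$, there can be two H\"older solutions.
\end{itemize}
With H\"older solutions, both examples exist for jumps of arbitrarily small positive order. The second one occurs at directions for which reflected paths are unique. We know of no earlier example of non-uniqueness for a stationary problem on the quadrant with $a_1a_2\le-1$.

The construction reverses the doubling of variables. We build two functions $u$ and $v$ with ridges and valleys along dyadic families of segments parallel to $\gamma_1$ and $\gamma_2$. For each pair $(x,y)\neq(0,0)$, we then find a move that increases $u(x)-v(y)$. A drift takes the pair along a segment to a face, and a jump carries it from there to another segment. As in Mandelbaum's example, each change of face multiplies the separation $x-y$ by $|a_1a_2|^{1/2}$. When this factor is one, we perturb the separation with mean zero at a vertex of the $\ell^1$ ball. The gain is of first order in the perturbation, whereas the coupling condition charges only its $p$-th power. Choosing the solution first and the operator afterwards is a familiar device, cf.\ \cite{NV07,SS15}. The sufficiency proof combines the test functions of \cite{DI91} with the couplings of \cite{GMS19,DFKN24}.

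Our examples are non-convex and include a stopping option for each player. They do not contradict the main theorem of \cite{DFKN25}. They limit those extensions of it that treat Bellman and Isaacs operators alike, as the coupling estimate does. We leave open whether convexity allows a larger range, and we do not consider diffusion terms.

Section \ref{sec:prelim} fixes the setting, and Section \ref{sec:main} states the results and their assumptions. Two consequences are drawn in Section \ref{sec:appl}. The functions and moves are constructed in Section \ref{sec:construction}, and the proofs are completed in Section \ref{sec:proofs}.

\section{Preliminaries and general setting}\label{sec:prelim}

\subsection{Notation}
We write $e_1,e_2$ for the standard basis and $i'\coloneqq3-i$. Inequalities between vectors are componentwise, and $C^2(E)$ consists of the restrictions of functions in $C^2(\R^2)$. Throughout, we assume that the matrix with columns $\gamma_1,\gamma_2$ is completely-$\mathcal S$, that is,
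\begin{equation}\label{eq:S}
a_1a_2<1\quad\text{if $a_1$ and $a_2$ are both negative.}
\end{equation}
This is the condition under which reflected paths exist for all inputs, cf.\ \cite{BB24a}. Equivalently, there is a $\nu\in(0,\infty)^2$ with $\ip{\gamma_i}{\nu}>0$ for both $i$.

\subsection{Operators}
Let $\Theta_1,\Theta_2$ be non-empty sets, on which no topology is assumed. For $\varphi\in C^2(E)$ and $\theta=(\theta_1,\theta_2)$, we set
\begin{align}
H\varphi(x)&=\sup_{\theta_1\in\Theta_1}\inf_{\theta_2\in\Theta_2}\big\{L_\theta\varphi(x)-\cI_\theta(x)\big\},\label{eq:H}\\
L_\theta\varphi(x)&=\ip{b_\theta(x)}{\nabla\varphi(x)}+\int\big[\varphi(x+z)-\varphi(x)-\ip{z}{\nabla\varphi(x)}\big]\,\mu_{\theta,x}(\dd z).\label{eq:L}
\end{align}
All jumps will be bounded, so we compensate them fully.

\subsection{Viscosity solutions}
The boundary conditions are understood in the usual relaxed sense, which we phrase as follows.

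\begin{definition}\label{def:visc}
Let $x\in B\subseteq E$. We call $\varphi\in C^2(E)$ an \emph{upper test function} for $u$ at $x$ on $B$ if $u-\varphi$ attains its maximum over $B$ at $x$, and $\ip{\gamma_i}{\nabla\varphi(x)}<0$ for every $i$ with $x\in\partial_iE$. For a \emph{lower test function}, we require a minimum and $\ip{\gamma_i}{\nabla\varphi(x)}>0$. If $B$ is not mentioned, then $B=E$.

A bounded upper semicontinuous function $u$ is a \emph{subsolution} to \eqref{eq:bvp} if $u(x)\le H\varphi(x)$ whenever $\varphi$ is an upper test function for $u$ at $x$. \emph{Supersolutions} are defined symmetrically, and a \emph{solution} is both. The \emph{comparison principle} holds if every subsolution lies below every supersolution.
\end{definition}

\section{Setup and main results}\label{sec:main}

\subsection{Non-uniqueness and the range of comparison}
For $p\in[1,2]$, let $\cC_p$ be the class of operators \eqref{eq:H} that satisfy Assumption \ref{ass} below.

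\begin{theorem}[Non-uniqueness]\label{th:main}
Let $\sigma\in(0,1]$, and suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $a_1a_2<-1$, $p\in[1,2]$, and $\alpha=\sigma$;
\item $a_1a_2=-1$, $p\in(1,2]$, and $\alpha=\sigma(1-1/p)$.
\end{enumerate}
Then there is an $H\in\cC_p$ for which \eqref{eq:bvp} has two compactly supported solutions $f_-\le f_+$ in $C^{0,\alpha}(E)$ with $f_-(0)<f_+(0)$.

The drifts $b_\theta$ do not depend on $x$, and the costs $\cI_\theta$ are bounded in $C^{0,\alpha}(E)$. Each $\mu_{\theta,x}$ consists of at most two atoms, which lie in $E$, and
\[
\sup_{\theta,x}\int|z|^\sigma\mu_{\theta,x}(\dd z)<\infty.
\]
In case (a), the measures $\mu_{\theta,x}$ do not depend on $x$ either.
\end{theorem}

\begin{theorem}[Range of comparison]\label{th:range}
Assume \eqref{eq:S} and let $p\in[1,2]$. The comparison principle for \eqref{eq:bvp} holds for every $H\in\cC_p$ if and only if
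\begin{equation}\label{eq:range}
-1<a_1a_2\le1,\qquad\text{or}\qquad a_1a_2=-1\text{ and }p=1.
\end{equation}
If \eqref{eq:range} fails, then \eqref{eq:bvp} has two bounded H\"older continuous solutions for some $H\in\cC_p$.
\end{theorem}

The value $a_1a_2=1$ corresponds to parallel directions.

\subsection{Regularity assumptions}

\begin{assumption}\label{ass}
There is a constant $C$ such that the following holds for all $\theta$ and all $x,y\in E$.
\begin{enumerate}[(a)]
\item We have $|b_\theta(x)|\le C$ and $|b_\theta(x)-b_\theta(y)|\le C|x-y|$.
\item We have $|\cI_\theta(x)|\le C$, and the $\cI_\theta$ have a common modulus of continuity $\omega$.
\item The measure $\mu_{\theta,x}$ is concentrated on $\{z\mid 0<|z|\le C,\ x+z\in E\}$ and has second moment at most $C$. Moreover, $\int_{|z|\le s}|z|^2\mu_{\theta,x}(\dd z)\to0$ as $s\downarrow0$, uniformly in $\theta$ and $x$.
\item There is a measure $\pi$ on $\R^2\times\R^2$, whose marginals agree with $\mu_{\theta,x}$ and $\mu_{\theta,y}$ away from the origin, such that
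\[
\int|z-z'|^p\,\pi(\dd z,\dd z')\le C|x-y|^p.
\]
\end{enumerate}
\end{assumption}

Condition (d) is the transport condition of \cite{GMS19}. For $p=2$, it is the Lipschitz coupling condition of \cite[Section 4]{DFKN25} with a global constant.

Both theorems are invariant under exchanging and rescaling the coordinates. A rescaling replaces $(a_1,a_2)$ by $(sa_1,a_2/s)$ with $s>0$, and we use it to normalize the directions.

\section{Applications}\label{sec:appl}

\subsection{Parabolic equations}
Take $H$ and $f_\pm$ from Theorem \ref{th:main}, and let $\kappa=\max(f_+-f_-)>0$. Adding a constant to $\varphi$ does not change $H\varphi$. Hence $f_-$ and $f_+-\kappa e^{-t}$ both solve
\[
\partial_tf+f-Hf=0\quad\text{in }(0,\infty)\times E
\]
with the oblique boundary conditions. The second function lies below the first at $t=0$, but at no later time. Thus comparison also fails for a Cauchy problem with time-independent coefficients.

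\subsection{Boundary conditions of resolvent type}
The boundary equations in \cite[Section 4.2]{DFKN25} contain a term of order zero. This term does not restore uniqueness.

\begin{corollary}\label{cor:robin}
Let $\lambda>0$. In Theorem \ref{th:main}, we can arrange that $f_-$ and $f_+$ also solve, in the relaxed sense, the problem with boundary conditions $f-\lambda\ip{\gamma_i}{\nabla f}=h$ on $\partial_iE$, for some bounded $h\in C^{0,\alpha}(E)$.
\end{corollary}

The proof is given in Section \ref{sec:proof_main}. An additional Dirichlet condition at the corner, if understood in the relaxed sense, only adds an alternative to each viscosity inequality, so $f_\pm$ remain solutions. For these operators, a corner value can therefore help only if it is imposed pointwise.

\section{Construction of the functions and moves}\label{sec:construction}

In this section, $\sigma$, $p$, and $\alpha$ are as in Theorem \ref{th:main}, so that $0<\alpha\le\sigma\le1$. We normalize
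\[
\gamma_1=(1,-m),\qquad\gamma_2=(m,1),\qquad m=|a_1a_2|^{1/2}\ge1.
\]
Constants $C$ depend only on $m$, $\sigma$, and $p$. We use two parameters: first $\rho>0$ is chosen small, and then $\eps>0$ is chosen small in terms of $\rho$.

\subsection{Segments and tubes}
Let
\[
\ell_1(w)=mw_1+w_2,\qquad\ell_2(w)=w_1-mw_2,\qquad\|w\|=\max\{|\ell_1(w)|,|\ell_2(w)|\}.
\]
Then $\ell_i(\gamma_i)=0$, and
\begin{equation}\label{eq:amplify}
|\ell_i(w)|=|w|\quad\text{and}\quad|\ell_{i'}(w)|=m|w|\qquad\text{if }w_i=0.
\end{equation}
Set $h_1=(0,10m)$, $h_2=(1,0)$, $T_1=4$, and $T_2=22m$. We define two segments with marked points by
\[
J_i=\{h_i+t\gamma_i\mid0\le t\le T_i\},\qquad z_i=h_i+(T_i-1)\gamma_i.
\]
Thus $z_1=(3,7m)$, and the second coordinate of $z_2$ is at least $21m$. It follows that
\[
z_i>(1,1),\qquad h_i<\tfrac12z_{i'},\qquad h_i<2z_i.
\]
We have $\ell_1=10m$ and $\ell_2<0$ on $J_1$, while $\ell_2=1$ on $J_2$. The segment $J_i$ is the zero set in $E$ of
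\[
D_i(x)=|\ell_i(x-h_i)|+(x_i-T_i)^+.
\]
We can therefore fix $d>0$, depending only on $m$, such that the compact sets $N_i=\{x\in E\mid D_i(x)\le d\}$ have the following properties. The \emph{tubes} $2^jN_i$, for $j\in\Z$ and $i\in\{1,2\}$, are pairwise disjoint, $N_i$ does not meet $\partial_{i'}E$, and
\begin{equation}\label{eq:forward}
x<\tfrac12z_{i'}\quad\text{and}\quad x<2z_i\qquad\text{for all }x\in N_i\cap\partial_iE.
\end{equation}
We also fix $c>0$ with $c|x|^\alpha\le d/2$ on $N_1\cup N_2$.

\subsection{The two functions}
For $t\ge0$ and $j\in\Z$, let
\[
G(t)=\rho^{1-\alpha}t^\alpha,\qquad g_j(t)=\min\big\{2^{j(\alpha-1)}t,\ G(t),\ 2^{j(\alpha-1)}(8m\rho2^j-t)\big\}.
\]
The function $g_j$ has Lipschitz constant $2^{j(\alpha-1)}$, is at most $4m\rho2^{j\alpha}$, and satisfies
\begin{equation}\label{eq:g}
g_j(t)=\begin{cases}2^{j(\alpha-1)}t,&0\le t\le\rho2^j,\\ G(t),&\rho2^j\le t\le4m\rho2^j.\end{cases}
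\end{equation}
For $x\in2^jN_i$, we write $\xi(x)=|\ell_i(x-2^jh_i)|$ and set
\begin{align*}
\psi(x)&=2^{j\alpha}(2^{-j}x_i-T_i)^++2^{j\sigma}\big(\eps+\eps^2\,2^{-j}x_i\big),\\
U(x)&=-2\cdot2^{j(\alpha-1)}\xi(x)-\psi(x),\\
W(x)&=-g_j(\xi(x))+\psi(x).
\end{align*}
On the tubes, we define
\[
u(x)=\max\{U(x),-c|x|^\alpha\},\qquad v(x)=\min\{W(x),c|x|^\alpha\}.
\]
Elsewhere, we let $u(x)=-c|x|^\alpha$ and $v(x)=c|x|^\alpha$. Finally, we write
\[
F(x,y)=u(x)-v(y),\qquad\bar\eps=\eps+T_2\eps^2.
\]

\begin{lemma}\label{lem:uv}
For small $\rho$ and $\eps$, the following statements hold.
\begin{enumerate}[(a)]
\item The functions $u$ and $v$ are $\alpha$-H\"older continuous on bounded sets and vanish at $0$. We have $u<v$ on $E\setminus\{0\}$, and
\[
-c|x|^\alpha\le u(x)\le0,\qquad v(x)\ge-C\rho|x|^\alpha.
\]
\item There is no lower test function for $v$ at $0$ on any neighborhood of $0$ in $E$.
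\item If $n\in\{1,2\}$, $k\in\Z$, and $\|w\|\le4m\rho2^k$, then $|u(2^kz_n)|\le\bar\eps\,2^{k\sigma}$ and
\begin{equation}\label{eq:landing}
F(2^kz_n,\,2^kz_n-w)\ge g_k(|\ell_n(w)|)-2\bar\eps\,2^{k\sigma}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
{\bfseries Proof of (a):} On $2^jN_i$, we have
\begin{equation}\label{eq:UW}
U(x)\le-2^{j\alpha}D_i(2^{-j}x),\qquad W(x)\ge2^{j\alpha}\big(D_i(2^{-j}x)-8m\rho\big).
\end{equation}
If $8m\rho<d/2$, then $u=-c|x|^\alpha$ and $v=c|x|^\alpha$ near the relative boundary of each tube in $E$. The stated bounds follow from $U<0$ and $W\ge-4m\rho2^{j\alpha}$. For small $\rho$, they give $W>-c|x|^\alpha$. Since also $U<W$, we obtain $u<v$ away from $0$. On a bounded set, the local Lipschitz constants of $u$ and $v$ at $x$ are $O(|x|^{\alpha-1})$, because $\sigma\ge\alpha$. Together with $|u|,|v|\le c|x|^\alpha$, this yields the H\"older continuity.

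{\bfseries Proof of (b):} For $j\le0$, the set $2^jN_i\cap\partial_iE$ contains a point with $\xi=\rho2^j$. There, $v\le-\rho2^{j\alpha}+\eps2^{j\sigma}<0$. If $v-\varphi$ has a local minimum at $0$, it follows that $\nabla\varphi(0)\le0$, and hence $\ip{\gamma_2}{\nabla\varphi(0)}\le0$.

{\bfseries Proof of (c):} For small $\rho$, both points lie in $2^kN_n$ and have $n$-th coordinate at most $2^kT_n$. Thus $\psi\le\bar\eps\,2^{k\sigma}$ at both, and the values of $\xi$ are $0$ and $|\ell_n(w)|$. Now use $U\le u\le0$ and $v\le W$.
\end{proof}

\subsection{The moves}

\begin{proposition}\label{prop:moves}
For small $\rho$ and $\eps$, there is an $R\ge2$ with the following property. Let $B=\{x\in E\mid|x|\le R\}$ and $\delta=\eps^2/2$. For all $x,y\in E$ with $0<\max\{|x|,|y|\}\le1$, there are an operator $L_{x,y}$ of the form \eqref{eq:L} and a number $\cI_{x,y}$ such that
\begin{equation}\label{eq:moves}
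\begin{aligned}
L_{x,y}\varphi(x)-\cI_{x,y}&\ge\delta&&\text{for all upper test functions $\varphi$ for $u$ at $x$ on $B$,}\\
L_{x,y}\varphi(y)-\cI_{x,y}&\le-\delta&&\text{for all lower test functions $\varphi$ for $v$ at $y$ on $B$.}
\end{aligned}
\end{equation}
This family satisfies Assumption \ref{ass}, and its drifts and measures have the properties listed in Theorem \ref{th:main}.
\end{proposition}

\begin{proof}
Write $r=\max\{|x|,|y|\}$ and $w=x-y$. Constants $M$ may depend on $\rho$ and $\eps$, but not on $(x,y)$.

\smallskip
{\bfseries Step 1: A criterion for jump moves.}
Suppose that we have a rate $0<\lambda\le Mr^{-\sigma}$ and one or two maps $Z\colon E\to E\setminus\{0\}$ with constant sum. Suppose that each of them satisfies
\begin{equation}\label{eq:size}
|Z|\le Mr,\qquad\lambda\operatorname{Lip}(Z)^p\le M,\qquad\lambda\big|u(x+Z(x))-u(x)\big|\le M,
\end{equation}
as well as
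\begin{equation}\label{eq:gain}
\Delta_Z\coloneqq F\big(x+Z(x),y+Z(y)\big)-F(x,y)\ge\eps^2/\lambda.
\end{equation}
We then set
\[
L_{x,y}\varphi(x')=\lambda\sum_Z\big[\varphi(x'+Z(x'))-\varphi(x')\big],\qquad\cI_{x,y}=L_{x,y}u(x)-\delta.
\]
This operator has the form \eqref{eq:L}, with an atom of mass $\lambda$ at each $Z(x')$ and the constant drift $\lambda\sum_ZZ$. By \eqref{eq:size} and $r\le1$, the drift, the cost, and the $\sigma$-th moment are bounded uniformly in $(x,y)$. The moment bound gives Assumption \ref{ass}(c), and coupling $Z(x')$ with $Z(x'')$ gives (d).

Choose $R\ge2$ to exceed the length of every jump by at least one. Then upper test functions satisfy $L_{x,y}\varphi(x)\ge L_{x,y}u(x)$, and lower ones satisfy $L_{x,y}\varphi(y)\le L_{x,y}v(y)$. By \eqref{eq:gain}, we have $L_{x,y}u(x)-L_{x,y}v(y)\ge2\delta$, so \eqref{eq:moves} holds.

\smallskip
{\bfseries Step 2: Pairs that are not close to one segment.}
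Choose $n$ with $|\ell_n(w)|=\|w\|$, and let $k$ be the least integer with $2^k\ge\max\{r,\|w\|/\rho\}$. Then $2^k\le Cr/\rho$. We try the constant jump $Z=2^kz_n-x>0$ with rate $\lambda=r^{-\alpha}$. For small $\eps$, we have $2\bar\eps\,2^{k\sigma}\le\rho r^\alpha$. Lemma \ref{lem:uv} therefore gives \eqref{eq:size} and
\[
\Delta_Z\ge g_k(\|w\|)-\rho r^\alpha-F(x,y),\qquad F(x,y)\le C\rho r^\alpha.
\]
Here $g_k(\|w\|)\ge0$. If $\|w\|\ge K\rho r$ for some $K\ge1$, then $\rho2^{k-1}<\|w\|\le\rho2^k$, and \eqref{eq:g} yields
\[
g_k(\|w\|)\ge\tfrac12\rho2^{k\alpha}\ge\tfrac12K^\alpha\rho r^\alpha.
\]
Fix $K$ large, depending only on $m$, $\sigma$, and $p$. Then $\Delta_Z\ge\rho r^\alpha$, and Step 1 applies, unless
\begin{equation}\label{eq:close}
\|w\|<K\rho r\quad\text{and}\quad F(x,y)>-2\rho r^\alpha.
\end{equation}

From now on, we assume \eqref{eq:close}. For small $\rho$, we have $|x|,|y|\ge r/2$, and Lemma \ref{lem:uv}(a) gives
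\[
u(x)\ge-C\rho r^\alpha>-c|x|^\alpha,\qquad v(y)\le2\rho r^\alpha<c|y|^\alpha.
\]
Hence $x$ lies in a tube $2^jN_i$, with $r/C\le2^j\le Cr$, and $u=U$ near $x$. By \eqref{eq:UW}, we have $D_i(2^{-j}x)\le C\rho$, and so $D_i(2^{-j}y)\le C\rho<d$ by \eqref{eq:close}. Thus $y$ lies in the same tube, and $v=W$ near $y$.

\smallskip
{\bfseries Step 3: Pairs with a point off the face.}
Suppose that $x$ and $y$ do not both lie on $\partial_iE$. We take the bounded drift
\[
L_{x,y}\varphi=-2^{j(1-\sigma)}\ip{\gamma_i}{\nabla\varphi}.
\]
In the direction $\gamma_i$, the function $\xi$ is constant, and $\psi$ increases at a rate of at least $2^{j(\sigma-1)}\eps^2$. Points of the tube outside $\partial_iE$ are interior points of $E$. An upper test function for $u$ therefore satisfies $L_{x,y}\varphi(x)\ge\eps^2$ if $x\notin\partial_iE$. If $x\in\partial_iE$, it satisfies $L_{x,y}\varphi(x)\ge0$ by definition. Likewise, a lower test function for $v$ satisfies $L_{x,y}\varphi(y)\le-\eps^2$ if $y\notin\partial_iE$, and $L_{x,y}\varphi(y)\le0$ otherwise. So \eqref{eq:moves} holds with $\cI_{x,y}=\delta$ if $x\notin\partial_iE$, and with $\cI_{x,y}=-\delta$ if $x\in\partial_iE$.

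\smallskip
{\bfseries Step 4: Pairs on the face.}
Let $x,y\in\partial_iE$, so that \eqref{eq:amplify} applies. Set
\[
t=|w|,\qquad\zeta=2^{j(\alpha-1)}\xi(x),\qquad\lambda=(\zeta+2^{j\sigma})^{-1}\le Cr^{-\sigma}.
\]
We have $u(x)=-2\zeta-\eps2^{j\sigma}$ and $|\xi(y)-t|\le\xi(x)$. The Lipschitz bound for $g_j$ gives
\begin{equation}\label{eq:start}
F(x,y)\le g_j(t)-\zeta-2\eps\,2^{j\sigma}.
\end{equation}
Every jump below takes $x$ to a point $2^kz_n$ with $2^k\le C2^j$. The last bound in \eqref{eq:size} thus follows from Lemma \ref{lem:uv}(c). For \eqref{eq:gain}, it suffices to show that
\begin{equation}\label{eq:goal}
\Delta_Z\ge\zeta+\eps^2\,2^{j\sigma}.
\end{equation}

\textit{Case $t\le2\rho2^j$:} We go down one scale and take $Z=2^{j-1}z_{i'}-x$, which is positive by \eqref{eq:forward}. Since $\|w\|=mt\le4m\rho2^{j-1}$, the third entry in the definition of $g_{j-1}(mt)$ can be omitted. Comparing the first two entries gives $g_{j-1}(mt)\ge g_j(t)$. By \eqref{eq:landing} and \eqref{eq:start},
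\[
\Delta_Z\ge\zeta+2(\eps-2^{-\sigma}\bar\eps)\,2^{j\sigma},
\]
and \eqref{eq:goal} follows for small $\eps$.

In the remaining cases, choose $k\ge j+1$ with $\rho2^k<t\le2\rho2^k$. By \eqref{eq:close}, we have $2^k\le C2^j$. Note that $g_j(t)\le G(t)$ and $G(t)\ge\rho2^{j\alpha}$.

\textit{Case $t>2\rho2^j$ and $m>1$:} Take $Z=2^kz_{i'}-x>0$. By \eqref{eq:g}, we have $g_k(mt)=m^\alpha G(t)$, so that
\[
\Delta_Z\ge\zeta+(m^\alpha-1)\rho2^{j\alpha}-C\eps2^{j\sigma}.
\]
As $\alpha=\sigma$, this gives \eqref{eq:goal} for small $\eps$.

\textit{Case $t>2\rho2^j$ and $m=1$:} Only here do the jumps depend on the state. Let $\eta=r^{\sigma/p}=r^{\sigma-\alpha}\le1$ and $\tau(s)=\max\{-t,\min\{t,s\}\}$. For $x'\in E$, define
\begin{align*}
Z_1(x')&=2^kz_1-x-\eta\,\tau(x_{i'}-x'_{i'})\,e_i,\\
Z_2(x')&=2^kz_2-x+\eta\,\tau(x_{i'}-x'_{i'})\,e_i.
\end{align*}
Their sum is constant, and $\lambda\operatorname{Lip}(Z_n)^p\le\lambda r^\sigma\le C$. By \eqref{eq:forward} and $k\ge j+1$, both coordinates of $2^kz_n-x$ are at least $2^j/C$, while $t\le C\rho2^j$. Hence $Z_n>0$ and $|Z_n|\le Cr$ for small $\rho$.

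The map $Z_n$ takes $x$ to $2^kz_n$ and $y$ to $2^kz_n-w^{(n)}$, where
\[
w^{(1)}=w_{i'}(e_{i'}+\eta e_i),\qquad w^{(2)}=w_{i'}(e_{i'}-\eta e_i).
\]
Since $m=1$, we have, for \emph{both} values of $n$,
\[
|\ell_n(w^{(n)})|=\|w^{(n)}\|=(1+\eta)t\in[\rho2^k,4\rho2^k].
\]
By concavity, $(1+\eta)^\alpha-1\ge(2^\alpha-1)\eta$. Hence \eqref{eq:g}, \eqref{eq:landing}, and \eqref{eq:start} give
\[
\Delta_{Z_n}\ge\zeta+(2^\alpha-1)\,\eta\,\rho2^{j\alpha}-C\eps2^{j\sigma}\ge\zeta+(\rho/C-C\eps)\,2^{j\sigma}.
\]
This proves \eqref{eq:goal} for small $\eps$.
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Two solutions from a strict inequality}

\begin{lemma}\label{lem:glue}
Let $u,v\colon E\to\R$ be $\alpha$-H\"older continuous on bounded sets, with $u(0)=v(0)=0$ and $u<v$ elsewhere. Let $H_0\in\cC_p$, $\delta>0$, and $B=\{x\in E\mid|x|\le R\}$ with $R\ge2$. Suppose that, whenever $|x|\le1$,
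\begin{align*}
H_0\varphi(x)&\ge\delta&&\text{for all upper test functions $\varphi$ for $u$ at $x$ on $B$,}\\
H_0\varphi(x)&\le-\delta&&\text{for all lower test functions $\varphi$ for $v$ at $x$ on $B$.}
\end{align*}
Then there are compactly supported $f_-\le f_+$ in $C^{0,\alpha}(E)$ with $f_-(0)<f_+(0)$ that both solve \eqref{eq:bvp} for the operator $H\in\cC_p$ given by
\[
H\varphi(x)=\max\big\{f_-(x),\min\{f_+(x),H_0\varphi(x)\}\big\}.
\]
\end{lemma}

\begin{proof}
Let $f_-$ be the product of $v$ with a smooth, compactly supported function that equals one on $B$. The set $\Omega=\{x\in B\mid u(x)+\kappa>v(x)\}$ shrinks to $\{0\}$ as $\kappa\downarrow0$. Fix $\kappa>0$ so small that $|x|\le1$ and $|u(x)|+|v(x)|+\kappa\le\delta/2$ on $\Omega$. Let $f_+=u+\kappa$ on $\Omega$ and $f_+=f_-$ elsewhere. Then $f_+=\max\{u+\kappa,v\}$ on $B$, so $f_+\in C^{0,\alpha}(E)$.

The operator $H$ arises from $H_0$ by giving each player one more control, with $L=0$ and cost $-f_-$ or $-f_+$. Thus $H\in\cC_p$. For every $\varphi$, we have $f_-\le H\varphi\le f_+$. Hence $f_-$ is a subsolution, $f_+$ is a supersolution, and the two remaining inequalities hold outside $\Omega$.

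Let $x\in\Omega$. An upper test function for $f_+$ at $x$ is also one for $u$ on $B$. It satisfies $H_0\varphi(x)\ge\delta\ge f_+(x)$, and so $H\varphi(x)=f_+(x)$. A lower test function for $f_-$ at $x$ is one for $v$ on $B$. It satisfies $H_0\varphi(x)\le-\delta\le f_-(x)$, and so $H\varphi(x)=f_-(x)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:proof_main}

\begin{proof}[Proof of Theorem \ref{th:main}]
Let $\Theta_1=\{x\in E\mid|x|\le1\}$ and $\Theta_2=\Theta_1\setminus\{0\}$. With the moves of Proposition \ref{prop:moves}, set
\[
H_0\varphi=\sup_{x\in\Theta_1}\inf_{y\in\Theta_2}\{L_{x,y}\varphi-\cI_{x,y}\}.
\]
For an upper test function for $u$ at $x_0\in\Theta_1$ on $B$, the choice $x=x_0$ gives $H_0\varphi(x_0)\ge\delta$. For a lower test function for $v$ at $y_0\in\Theta_1$ on $B$, we have $y_0\neq0$ by Lemma \ref{lem:uv}(b), and the choice $y=y_0$ gives $H_0\varphi(y_0)\le-\delta$. Lemma \ref{lem:glue} now yields the theorem.
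\end{proof}

The same proof works if the supremum and the infimum in $H_0$ are interchanged.

\begin{proof}[Proof of Corollary \ref{cor:robin}]
Take $h=f_-$. The lower test functions for $f_-$ are then unchanged, and the inequalities that follow from $f_-\le H\varphi\le f_+$ still hold. For upper test functions for $f_+$ at $x\in\Omega\cap\partial_iE$, the condition $\ip{\gamma_i}{\nabla\varphi(x)}<0$ is replaced by
\[
\lambda\ip{\gamma_i}{\nabla\varphi(x)}<f_+(x)-f_-(x)\le\kappa.
\]
The sign condition on upper test functions was used only in Step 3 of Proposition \ref{prop:moves}, where the drift is a bounded multiple of $-\gamma_i$. We thus obtain $H_0\varphi(x)\ge\delta-O(\kappa)$. For small $\kappa$, this is at least $\delta/2\ge f_+(x)$, as required.
\end{proof}

\subsection{Proof of Theorem \ref{th:range}}

\begin{proof}[Proof of necessity]
By Theorem \ref{th:main}, only the elementary case $a_1a_2>1$ remains. By \eqref{eq:S}, we may assume that $a_1=a_2=m>1$. Let $2\delta=\min\{1,m-1\}$, and set
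\begin{gather*}
u(x)=-2(x_1+x_2),\qquad v(x)=\min\{mx_1-x_2,\,mx_2-x_1\},\\
H_0\varphi=\delta+\max\{-\partial_1\varphi-2,\,-\partial_2\varphi-2,\,-\partial_1\varphi-\partial_2\varphi\}.
\end{gather*}
Then $u<v$ away from $0$. An upper test function for $u$ at $x\neq0$ has a partial derivative equal to $-2$. At $x=0$, the sum of the two sign conditions gives $\partial_1\varphi+\partial_2\varphi<0$. In both cases, $H_0\varphi(x)\ge\delta$.

If $v-\varphi$ has a local minimum at $x\in\partial_iE$, then $\partial_i\varphi(x)\le m$ and $\partial_{i'}\varphi(x)\le-1$, so that $\ip{\gamma_i}{\nabla\varphi(x)}\le0$. Lower test functions therefore exist only at interior points. There the gradient is $(m,-1)$ or $(-1,m)$, and $H_0\varphi(x)=-\delta$. Now apply Lemma \ref{lem:glue}.
\end{proof}

\begin{proof}[Proof of sufficiency]
Assume \eqref{eq:range}. Let $H\in\cC_p$, let $u$ be a subsolution, and let $v$ be a supersolution. With $\nu$ as in Section \ref{sec:prelim} and $\beta>0$, consider the containment function
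\[
V(x)=\sum_{i=1}^2\big(\nu_ie^{-x_i}+\beta x_i\big).
\]
It is positive and has compact sublevel sets and bounded derivatives on $E$. On $\partial_iE$, we have
\[
\ip{\gamma_i}{\nabla V}\le\beta(1+a_i)-\min\{\nu_i,\ip{\gamma_i}{\nu}\}.
\]
For small $\beta$, this is at most $-c_V$ with some $c_V>0$.

Fix $\eps>0$ and take $\phi_k$ from Lemma \ref{lem:phi}. Let $(x_k,y_k)$ maximize
\[
u(x)-v(y)-\phi_k(x-y)-\eps V(x)-\eps V(y),
\]
with maximal value $M_k$, and let $w_k=x_k-y_k$. Then $M_k\ge M_\infty\coloneqq\sup(u-v-2\eps V)$. The maximizers stay in a compact set, and $w_k\to0$. Semicontinuity gives $\limsup_k(M_k+\phi_k(w_k))\le M_\infty$. Hence $\phi_k(w_k)\to0$, and therefore $k|w_k|^p\to0$.

Fix $k$ with $4/k<\eps c_V$, and write $x,y,w$ for $x_k,y_k,w_k$. Set
\begin{gather*}
\Psi(x',y')=M_k+\phi_k(x'-y')+\eps V(x')+\eps V(y'),\\
P_1=v(y)+\Psi(\cdot,y),\qquad P_2=u(x)-\Psi(x,\cdot).
\end{gather*}
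By Lemma \ref{lem:phi}(c), $P_1$ is an upper test function for $u$ at $x$, and $P_2$ is a lower test function for $v$ at $y$. We modify them so that the coupling can be used.

Let $A\subseteq E$ be a compact set containing $x$, $y$, and all points reached from them by one jump, and let $s>0$. We approximate $u$ from above and $v$ from below by monotone sequences of smooth functions. Dini's argument gives smooth $\tilde u\ge u$ and $\tilde v\le v$ with
\[
\tilde u(x')-\tilde v(y')\le\Psi(x',y')+s^3\quad\text{on }A\times A.
\]
In particular, $\tilde u\le P_1+s^3$ and $\tilde v\ge P_2-s^3$ on $A$. Let $\chi_1,\chi_2$ be smooth cut-offs with values in $[0,1]$ that equal one within distance $s/2$ of $x$ and $y$, respectively, and vanish beyond distance $s$. Then
\[
\varphi_1=\chi_1P_1+(1-\chi_1)\tilde u,\qquad\varphi_2=\chi_2P_2+(1-\chi_2)\tilde v
\]
are again upper and lower test functions. For $x+z,\,y+z'\in A$, we have
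\begin{align*}
P_1(x+z)-P_2(y+z')&=\Psi(x+z,y)+\Psi(x,y+z')-\Psi(x,y)\\
&\le\Psi(x+z,y+z')+C_k|z||z'|,
\end{align*}
where $C_k$ does not depend on $s$. Consequently,
\begin{multline*}
\varphi_1(x+z)-\varphi_2(y+z')-\Psi(x+z,y+z')\\
\le C_k|z||z'|\,\mathbf 1_{\{\min(|z|,|z'|)\le s\}}+4s\big(|z|^2+|z'|^2\big).
\end{multline*}
We integrate against the coupling $\pi$ of $\mu_{\theta,x}$ and $\mu_{\theta,y}$. By the Cauchy--Schwarz inequality and Assumption \ref{ass}(c), the integral of the right-hand side is $o(1)$ as $s\downarrow0$, uniformly in $\theta$. Since $\varphi_1(x)-\varphi_2(y)=\Psi(x,y)$ and $L_\theta V$ is uniformly bounded, we obtain
\begin{align*}
L_\theta\varphi_1(x)-L_\theta\varphi_2(y)
&\le\ip{b_\theta(x)-b_\theta(y)}{\nabla\phi_k(w)}+C\eps+o(1)\\
&\quad+\int\big[\phi_k(w+z-z')-\phi_k(w)-\ip{z-z'}{\nabla\phi_k(w)}\big]\,\dd\pi\\
&\le Ck|w|^p+C\eps+o(1).
\end{align*}
The last step uses Lemma \ref{lem:phi}(b), $\nabla\phi_k(0)=0$, and Assumption \ref{ass}(a) and (d). The constant $C$ does not depend on $\theta$, $s$, $k$, or $\eps$. The viscosity inequalities and $s\downarrow0$ now give
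\[
M_\infty\le u(x_k)-v(y_k)\le Ck|w_k|^p+\omega(|w_k|)+C\eps.
\]
Letting $k\to\infty$ and then $\eps\downarrow0$, we conclude that $u\le v$.
\end{proof}

\appendix
\section{The doubling penalization}

The following lemma is a planar version of the construction in \cite{DI91}, with a small error allowed at $a_1a_2=-1$.

\begin{lemma}\label{lem:phi}
Assume \eqref{eq:S} and \eqref{eq:range}. After a rescaling of the coordinates, there are a constant $C$ and non-negative functions $\phi_k\in C^2(\R^2)$, $k\ge1$, such that
\begin{enumerate}[(a)]
\item $\phi_k(0)=0$ and $\phi_k(w)\ge k|w|^p/C-1/k$;
\item $|\nabla\phi_k(w)-\nabla\phi_k(w')|\le Ck|w-w'|^{p-1}$ for $w\neq w'$;
\item $\ip{\gamma_i}{\nabla\phi_k(w)}\le4/k$ if $w_i\le0$, and $\ip{\gamma_i}{\nabla\phi_k(w)}\ge-4/k$ if $w_i\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
First let $-1<a_1a_2\le1$. We may assume that $|a_1|,|a_2|<1$ or that $a_1=a_2=1$. Consider the norm
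\[
Q(w)=\max\big\{|w_2-a_1w_1|,\ |w_1-a_2w_2|,\ \tfrac12(|w_1|+|w_2|)\big\}.
\]
We claim that $w_1\ip{\gamma_1}{\nabla Q(w)}\ge0$ almost everywhere. Along $\gamma_1$, the first entry is constant, and the third has derivative $\frac12(\operatorname{sgn}w_1+a_1\operatorname{sgn}w_2)$. The second has derivative $(1-a_1a_2)\operatorname{sgn}(w_1-a_2w_2)$. Where the second entry is maximal, this has the required sign because
\[
(1-a_1a_2)w_1=(w_1-a_2w_2)+a_2(w_2-a_1w_1).
\]
This proves the claim. Moreover, $Q$ equals its first entry on an open cone containing $\{w_1=0\}\setminus\{0\}$, so $\ip{\gamma_1}{\nabla Q}=0$ there. The same statements hold with the indices exchanged.

Let $\tilde Q$ be the convolution of $Q$ with an even mollifier of sufficiently small support. Then $\{\tilde Q\le1\}$ is a symmetric convex body with smooth boundary. On this boundary, $\ip{\gamma_i}{\nabla\tilde Q(w)}$ is non-positive if $w_i\le0$ and non-negative if $w_i\ge0$. Let $\Phi$ be the norm with this unit ball. It is smooth away from $0$, inherits the sign conditions, and satisfies $|w|/4\le\Phi(w)\le4|w|$. Set
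\[
\phi_k=k\big[(k^{-8}+\Phi^4)^{p/4}-k^{-2p}\big].
\]
Then (a) holds, and (c) holds with $0$ in place of $4/k$. For $p=1$, we have $|\nabla\phi_k|\le4k$, which gives (b). For $p>1$, the function $(s,w)\mapsto(s^4+\Phi(w)^4)^{p/4}$ is $p$-homogeneous and $C^2$ on $\R^3\setminus\{0\}$. Its gradient is therefore globally $(p-1)$-H\"older continuous, which again gives (b).

Finally, let $a_1a_2=-1$ and $p=1$. We may assume that $|a_1|=|a_2|=1$, and we define $\phi_k$ by the same construction with $(1-k^{-2})a_i$ in place of $a_i$. The bounds on $\Phi$ are uniform in $k$, so (a) and (b) persist. Each direction has changed by $k^{-2}$ and $|\nabla\phi_k|\le4k$, so (c) holds.
\end{proof}

\end{document}
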